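# Average Attention Transformers Cannot Match Triples

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that transformer encoders of constant depth need polynomial size to decide which input numbers belong to a triple with sum zero modulo $M$. For hard attention, the bound needs no masking, no margin and no restriction on weights or internal precision. It holds for polynomial $M$ when tokens enter as numbers, and for large $M$ under any token embedding with $O(\log M)$-bit entries. The first version extends to softmax attention with polynomially bounded weights. More generally, constantly many small layers of order-$r$ attention cannot replace one layer of order $r+1$. In particular, average attention transformers are strictly weaker than arithmetic circuits even on uniform functions.

## 1. Introduction

Much of what is known about transformer encoders comes from comparing them to circuits. Hao et al. (2022) placed leftmost hard attention in $\mathbf{AC}^0$, and Merrill & Sabharwal (2023) placed log-precision soft attention in $\mathbf{TC}^0$. Ehrmuth & Strieker (2026) carried this comparison over to real sequences. Their average attention transformers, which use circuits as activation functions, compute only functions in $\mathbf{FSAC}^0_R[\operatorname{sign}]$. Conversely, they can evaluate the circuits of any family in this class when given one token per edge. Non-uniformity prevents an equivalence. This leaves open whether a transformer that receives only the input numbers can compute simple uniform functions of the class.

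A natural test is the triple detection task $\mathrm{Match}_3$ of Sanford et al. (2023). They showed that one layer of third-order attention solves it, whereas one standard layer needs polynomial size. They conjectured that further layers do not help. Kozachinskiy et al. (2025) extended the one-layer bound to infinite precision, and Chakrabarti et al. (2026) proved one-layer separations for other higher-order mechanisms. For several layers, Chen et al. (2024) obtained unconditional bounds under causal masking and limited precision. Dooley et al. (2026) removed both assumptions, for non-explicit symmetric functions and for bit extraction. None of these results covers $\mathrm{Match}_3$ beyond one layer.

**Main Results.** Fix an attention order $r\ge2$, where $r=2$ is ordinary attention, and a depth $K$. There are $\delta,A>0$ such that, for large $n$, no transformer of order $r$, depth $K$ and size $n^\delta$ computes $\mathrm{Match}_{r+1}$ in any of the following settings.

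| Attention | Weights | Token embedding | Modulus | Theorem |
|---|---|---|---|---|
| hard | arbitrary reals | the number itself | $M\ge n^A$ | 4.8 |
| soft | at most $M^K$ in absolute value | the number, its sine and cosine | $M\ge n^A$ | 4.10 |
| hard | arbitrary reals | any table of $O(\log M)$-bit vectors | $M\ge M_0(n)$ | 4.12 |

All three allow arbitrary positional embeddings, arbitrary masks or none, and padding to length $n^{1+\delta}$. One constant-size layer of order $r+1$ does compute the function.

These theorems establish the conjectured bound at constant depth when the token-wise maps are small circuits, which includes the usual feed-forward networks. The original conjecture also permits arbitrary token-wise functions, and we do not prove that version.

**Organization.** Section 2 defines the models and Section 3 gives the upper bound. Section 4 develops a combinatorial construction and applies it to the three settings. Its proofs are in the Appendix.

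## 2. Preliminaries

We write $[M]=\{1,\dots,M\}$. All arithmetic is exact, and $\operatorname{sign}$ takes the values $-1,0,1$.

### 2.1 Arithmetic Circuits

Our circuits use real affine combinations of unbounded fan-in, binary multiplication and specified unary gates. Their size is the number of gates. The class $\mathbf{FSAC}^0_R[\operatorname{sign}]$ consists of the functions computed by families of polynomial size and constant depth with sign gates and constants from $R$.

**Definition 2.1.** A function $\varphi\colon\mathbb R\to\mathbb R$ is *tame* if it is Lipschitz, smooth away from $0$, and satisfies $|t^j\varphi^{(j)}(t)|=O_j(1+|t|)$ for every $j\ge1$.

ReLU, GELU, SiLU, the sigmoid, $e^{-|t|}$, $(1+|t|)^{-1}$ and $(1+|t|)^{-1/2}$ are tame. The last one gives layer normalization with a positive stabilizer. We fix a finite set of tame functions containing these examples.

### 2.2 Generalized Transformers

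**Definition 2.2.** A *transformer of order $r$* for length $n$ has $N\ge n$ tokens, each with a vector $y_i$. The first $n$ vectors initially embed the input, and the others are constant. A layer works as follows.

- Each head has, for each token $i$, a nonempty ordered set of tuples $J\in[N]^{r-1}$.
- For each such $J$, a circuit computes a score $a_J$ and a value vector $v_J$ from $y_i$ and the vectors of the tokens in $J$.
- The head returns $\sum_J f(a)_Jv_J$, where $f$ is its pooling rule.
- An activation circuit computes the new $y_i$ from the old one and the results of the heads.

Every circuit may depend on $n$, the input alphabet, the layer, the head, $i$ and $J$. The transformer has *depth $K$* if it has at most $K$ layers and its circuits have depth at most $K$. It has *size $d$* if $N/n$, the dimensions, the number of heads and all circuit sizes are at most $d$. The output at $i$ is the first component of the final $y_i$.

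### 2.3 Restricted Transformers

A *hard* transformer uses sign gates and arbitrary real constants. Each head averages over the tuples of maximal score, or selects the leftmost or rightmost one. It computes a Boolean value by giving a positive output for $1$ and a nonpositive output for $0$. Note that $\mathrm{ReLU}(t)=(t+t\operatorname{sign}t)/2$.

A *soft* transformer of depth $K$ over $[M]$ uses softmax, tame gates and constants of absolute value at most $M^K$. It must output at least $1$ for the value $1$ and at most $-1$ for the value $0$. Rescaling covers any margin that is inverse polynomial in $M$.

The *numerical embedding* of $x_i\in[M]$ is $x_i$ itself. Soft transformers also receive $\cos(2\pi x_i/M)$ and $\sin(2\pi x_i/M)$. A *lookup embedding* uses arbitrary maps $E_i\colon[M]\to\mathbb Z^d$ with entries of absolute value at most $M^K$. By rescaling, this includes fixed-point entries.

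**Definition 2.3.** For $x\in[M]^n$, we set $\mathrm{Match}_{r+1}(x)_i=1$ if
$$x_i+x_{j_1}+\dots+x_{j_r}\equiv0\pmod M$$
for some $j_1,\dots,j_r\in[n]$, and $\mathrm{Match}_{r+1}(x)_i=0$ otherwise.

## 3. Matching with Higher-Order Attention

Let $g(t)=\prod_{j=1}^{r+1}(t-jM)^2$. On a sum of $r+1$ inputs, $g$ is $0$ if the sum is divisible by $M$ and at least $1$ otherwise. A uniform constant-depth circuit can therefore test every tuple with a sign gate and combine the results.

A head of order $r+1$ can use $g$ as its value and $-(r+2)Mg$ as its score. Both expand into constantly many products of powers of individual inputs, so this is tensor attention of constant dimension. Without a match, the head returns at least $1$. With a match, it returns $0$ under hard attention and at most $n^re^{-(r+2)M}$ under softmax. The activation $t\mapsto3-4t$ gives the following.

**Theorem 3.1.** *For $M\ge n$, one hard or soft layer of order $r+1$ and constant size computes $\mathrm{Match}_{r+1}$ from the numerical embedding.*

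## 4. Hiding Matches from Transformers

We shrink the set of inputs a constant number of times, until all comparisons made by the transformer have fixed outcomes. On the current set, every token holds polynomials of bounded degree. We also keep many tuples whose sums may or may not vanish.

The round-by-round adversary follows Valiant (1975), and nearly degenerate inputs were used for linear decision trees by Erickson (1999). Two further difficulties arise here. A token may hold polynomials in all inputs. Moreover, comparing two ordinary attention scores already involves three tokens, so it can be exactly a test for a matching triple.

### 4.1 Planting Progressions

In the lemmas, $n=q^k$ is large and $q$ is a prime with $\log n\le q\le3\log n$. We identify the input positions with $V=\{0,\dots,q-1\}^k$, viewed both in $\mathbb R^k$ and as $\mathbb F_q^k$.

Given a colouring $\chi\colon V\to\{0,\dots,r\}$, a *progression* is a sequence $u,u+v,\dots,u+rv$ in $V\subseteq\mathbb R^k$ with colours $0,1,\dots,r$. There are $n^{2-o(1)}$ pairs $u,v\in V$ with $v\ne0$ and all coordinates below $\lfloor q/(r+1)\rfloor$. A random colouring therefore has $n^{2-o(1)}$ progressions in expectation, and we fix a colouring with that many.

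Let $\psi(u)$ be the vector of all monomials of degree at most $r-1$ evaluated at $u$, multiplied by $(-1)^{\chi(u)}\binom r{\chi(u)}$. Its length and its integer entries are polylogarithmic in $n$. Since $r$-th differences annihilate these monomials, the vectors $\psi(u)$ sum to zero along every progression. Call $I\subseteq V$ *free* if the vectors $\psi(u)$ for $u\in I$ are linearly independent. We use a classical interpolation fact (Eisenbud et al., 1996).

**Lemma 4.1.** *A set of at most $2r-1$ points is free unless $r+1$ of them lie on a real line.*

**Definition 4.2.** A *$(\mu,\eta)$-system* consists of a power $m\ge n^\mu$ of $q$ and at most $n/m$ disjoint subsets of $V$, called *blocks*. Each block lies in an affine subspace of $\mathbb F_q^k$ with $m$ points. In total, at least $n^{1-\eta}m$ progressions lie inside blocks.

The single block $V$ is a $(1,\eta)$-system for each fixed $\eta>0$ and large $n$.

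**Definition 4.3.** A *$G$-dependence* assigns a set $\operatorname{Dep}(e)\subseteq V$ to each set $e$ of at most $2r-1$ tokens, such that every set $S$ of tokens satisfies
$$\Big|\bigcup_{e\subseteq S}\operatorname{Dep}(e)\Big|\le G|S|.$$

The next lemma attributes such joint dependence to individual tokens. It combines the sunflower argument of Erdős & Rado (1960) with cell sampling from data structure lower bounds (Larsen, 2012).

**Lemma 4.4.** *Let $G\ge1$ and $0<\gamma<1$. For every $G$-dependence there are a set $Z\subseteq V$ of size at most $\gamma n$ and lists $L_i\subseteq V$ of size $(2GN/(\gamma n))^{O_r(1)}$ such that $\operatorname{Dep}(e)\setminus Z\subseteq\bigcup_{i\in e}L_i$ for all $e$.*

We now refine a $(\mu,\eta)$-system. Given $\mu'<\mu$, let $m'$ be the least power of $q$ that is at least $n^{\mu'}$, and let $\gamma=n^{-\eta}/4$. Add empty blocks until there are exactly $n/m$. The *planting process* has $T=\lfloor\gamma n/m'\rfloor$ steps. Step $t$ works as follows.

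1. Receive a dependence $\operatorname{Dep}_t$, which may depend on earlier steps, and apply Lemma 4.4.
2. Choose a uniform old block and intersect it with a uniform $m'$-point affine subspace of its subspace.
3. Remove $Z$ and $B_1,\dots,B_{t-1}$. Call the remaining set $B_t$.
4. If some list contains two points of $B_t$, replace $B_t$ by the empty set.

We always have $|\operatorname{Dep}_t(e)\cap B_t|\le|e|$. Call $e$ *critical* if $\operatorname{Dep}_t(e)\cap B_t$ is not free for some $t$. By Lemma 4.1, sets of at most $r$ tokens are never critical.

**Lemma 4.5.** *For all $C$ and $\mu\in(0,1]$ there is $\mu'\in(0,\mu)$ with the following property. Fix $0<\eta\le\mu'$, let $n$ be large and let $N\le n^{1+\eta}$. If every $\operatorname{Dep}_t$ is an $(m')^C$-dependence, then with probability at least $2/n$:*

1. *The sets $B_t$ form a $(\mu',3\eta)$-system.*
2. *In any list of at least $n^{\eta/2}$ sets of at most $r$ tokens that all contain a common token, two have a union that is not critical.*

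The second property handles attention. Some score comparisons remain undecided, but few scores can be pairwise undecided.

### 4.2 Using Numerical Tokens

**Definition 4.6.** A *$(D,\eta)$-state* has $n\le N\le n^{1+\eta}$ tokens, each holding at most $n^\eta$ real polynomials of degree at most $D$ in the embedded input. It also has at most $n^{2r+2}$ *tests*. A test comes with a set $e$ of at most $r$ tokens and is a polynomial in the polynomials held by $e$. Its degree is at most $D$ both in those polynomials and in the embedded input.

A set of inputs *settles* the state if:

1. Every test has constant sign on the set.
2. Among any $n^{\eta/2}$ or more tests whose token sets have a common token, two have a difference of constant sign on the set.

A *cube* is a set $\{x\in\mathbb R^V:\|x-p\|_\infty\le\sigma\}$ with centre $p\in\mathbb Z^V$. It *fits* a system if the coordinates of $p$ sum to $M$ on every progression inside a block. We start with a centre $p^0$ whose coordinates depend only on the colour, lie within $1$ of $M/(r+1)$ and sum to $M$ over the colours.

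**Lemma 4.7.** *For all $D$ and $\mu\in(0,1]$ there is $\mu'\in(0,\mu)$ such that, for each $0<\eta\le\mu'$, the following holds for some $A_0$ and all large $n$. Let $\sigma\ge\Theta\ge n^{A_0}$. Given a $(D,\eta)$-state and a cube of radius $\sigma$ fitting a $(\mu,\eta)$-system, some subcube of radius $\sigma/\Theta$ settles the state and fits a $(\mu',3\eta)$-system. On this subcube, with centre $p'$, each test satisfies*
$$|P(x)-P(p')|\le\Theta^{-1/2}|P(p')|.$$

One application fixes a level of sign gates. Three applications fix the maximal scores of all heads in a layer.

**Theorem 4.8.** *For all $r\ge2$ and $K$ there are $\delta,A>0$ such that, for large $n$ and every $M\ge n^A$, no hard transformer of order $r$, depth $K$ and size $n^\delta$ computes $\mathrm{Match}_{r+1}$ from the numerical embedding. This holds even if all inputs lie within $2\sqrt M$ of $M/(r+1)$.*

**Corollary 4.9.** *Let $\mathbb Q\subseteq R\subseteq\mathbb R$ be a ring. The function that marks each $i$ for which $x_i+x_j+x_l=0$ for some $j,l$ has uniform $\mathbf{FSAC}^0_R[\operatorname{sign}]$ circuits. No fixed average attention transformer whose input embedding, attention and activation functions are circuits with sign gates computes it, whatever its positional embedding.*

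### 4.3 Using Soft Attention

Lemma 4.7 makes each test almost constant relative to its own magnitude. A tame function of a test can therefore be replaced by a Taylor polynomial of constant degree. After subtracting the maximal score, softmax is built from tame functions too.

**Theorem 4.10.** *Theorem 4.8 also holds for soft transformers.*

### 4.4 Using Arbitrary Embeddings

A lookup embedding can send neighbouring numbers to unrelated vectors, so we replace cubes by product sets. We fix $n$ and let $M$ tend to infinity along a nonprincipal ultrafilter. Numbers, sets and polynomials are now sequences indexed by $M$, and relations hold for almost all $M$ in the sense of the ultrafilter. Data with finitely many possibilities, such as a system, may be taken constant.

A number is *small* if its absolute value is at most $M^{-\varepsilon}$ for some fixed $\varepsilon>0$. An event is *negligible* if its probability is small, and *broad* otherwise. This is the scale of coarse pseudofinite dimension (Hrushovski, 2013).

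For $B\subseteq V$, let $\nu_B$ be the distribution of
$$\big(p^0_u+\langle\psi(u),\xi\rangle\big)_{u\in B}\in[M]^B,$$
where $\xi$ is a uniform integer vector with $\|\xi\|_\infty\le M/n$. A *box* $\prod_uX_u\subseteq[M]^V$ *fits* a system if each $X_u$ is broad for the uniform measure and $\prod_{u\in B}X_u$ is $\nu_B$-broad for each block $B$.

**Lemma 4.11.** *For all $D$ and $\mu\in(0,1]$ there is $\mu'\in(0,\mu)$ such that the following holds for $0<\eta\le\mu'$, large $n$ and any lookup embeddings of dimension at most $n^\eta$. Given a $(D,\eta)$-state and a box fitting a $(\mu,\eta)$-system, some subbox settles the state and fits a $(\mu',3\eta)$-system.*

**Theorem 4.12.** *For all $r\ge2$ and $K$ there is $\delta>0$ such that, for large $n$ and every $M\ge M_0(n,r,K)$, no hard transformer of order $r$, depth $K$ and size $n^\delta$ computes $\mathrm{Match}_{r+1}$ from any lookup embedding.*

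## 5. Conclusion

Non-uniformity is not the only gap between average attention transformers and arithmetic circuits. A circuit can examine all triples, while constantly many small attention layers cannot. The same separation holds between every two consecutive attention orders.

We have not shown that lookup embeddings fail for polynomial $M$. Such an embedding can supply the bits of each token. By the simulation of symmetric gates in Chen et al. (2024), this extension would imply superlinear wire lower bounds for constant-depth circuits with arbitrary symmetric gates, which are open. It would also be interesting to find the best $\delta$ and to remove the weight bound for softmax.

## Impact Statement

The results concern the expressivity of mathematical models, and we foresee no direct societal effects.

## Appendix

### Proofs of Section 4.1

**Proof of Lemma 4.1.** Suppose no $r+1$ points are collinear, and fix a point $u$ of the set. Group the other points by their line through $u$, so that each group has at most $r-1$ points. List them group by group and pair the $j$-th with the $(j+r-1)$-th when the latter exists. This gives at most $r-1$ pairs or singletons, none of whose affine hulls contains $u$.

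For each, choose an affine function that vanishes on it but not at $u$. Their product has degree at most $r-1$ and vanishes at every point of the set except $u$. Since $u$ was arbitrary, the set is free. ∎

**Proof of Lemma 4.4.** Put $h=2r-1$, $\rho=\gamma n/(4GN)$ and $w=\lceil\rho^{-h}\rceil$. For $v\in V$, let $H_v=\{e:v\in\operatorname{Dep}(e)\}$. We build a tree of token sets with root $\emptyset$.

A node $c$ is a *core* of $v$ if $c\in H_v$, or if $H_v$ has $w$ members $e\supseteq c$ with pairwise disjoint remainders $e\setminus c$. Cores are leaves. At any other node, choose a maximal family of disjoint remainders. Their union has fewer than $hw$ tokens and meets every remainder. The children are the sets $c\cup\{i\}$ for $i$ in this union.

The tree has depth at most $h$, and every $e\in H_v$ contains a core. Call the tokens in the cores the *owners* of $v$. There are at most $\omega=h(hw)^h$ of them.

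Put $\Lambda=4G\omega/\gamma$, and call a token a *hub* if it owns more than $\Lambda$ positions. There are at most $n\omega/\Lambda$ hubs. Let $Z$ consist of the positions that have a core containing only hubs.

Form $S$ by taking all hubs and every other token independently with probability $\rho$. For $v\in Z$, the set $S$ contains a member of $H_v$ with probability at least $1-(1-\rho^h)^w\ge1/2$. Hence
$$|Z|/2\le G\,\mathbb E|S|\le G(\rho N+n\omega/\Lambda)=\gamma n/2.$$

Let $L_i$ be empty for a hub, and otherwise the set of positions owned by $i$. If $v\in\operatorname{Dep}(e)\setminus Z$, then $e$ contains a core of $v$, and that core contains an owner that is not a hub. ∎

We will repeatedly use the following union bound. If an event has conditional probability at most $p$ in each of $T$ steps, then
$$\Pr[\text{it occurs in at least }\kappa\text{ steps}]\le(Tp)^\kappa.\tag{1}$$

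**Proof of Lemma 4.5.** Write $\alpha=n^{-\eta}$. Since $n^\eta\le m'$, the lists have size at most $\Lambda=(m')^{C_1}$, where $C_1$ depends only on $C$ and $r$. Set $\mu'=\mu/(2C_1+6)$, so that $m\ge\Lambda^2(m')^5$ for large $n$.

In item 2 of the process, a given point of an old block is selected with probability $m'/n$. Two given points of the same old block are selected with probability
$$\pi=\frac{m'(m'-1)}{n(m-1)}.$$
A progression inside an old block lies on an $\mathbb F_q$-line, so it is also selected with probability $\pi$.

*Counting progressions.* A point lies in at most $m$ progressions of its block. At most $2\gamma n$ points are removed in item 3, so at least $\alpha nm/2$ progressions avoid them. Before item 4, the expected number of progressions in $B_t$ is thus at least $\alpha m'(m'-1)/2$.

Item 4 empties the block with probability at most $N\Lambda^2\pi\le\alpha/4$. A block has at most $m'(m'-1)$ progressions, so the expectation remains at least $\alpha m'(m'-1)/4$.

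The total over all steps is at most $Tm'(m'-1)$ and has expectation at least $\alpha/4$ times this bound. With probability at least $\alpha/8$, it is therefore at least
$$\alpha Tm'(m'-1)/8\ge n^{1-3\eta}m'.$$
This gives the first property.

*Bounding critical families.* Let $O_t(e)$ be the set of points of $B_t$ in the step-$t$ lists of the tokens in $e$. Then $|O_t(e)|\le|e|$. For $|e|\le r$, the event $|O_t(e)|\ge2$ has conditional probability at most $(r\Lambda)^2\pi$, and $T(r\Lambda)^2\pi\le n^{-\eta}$. By (1), there is a constant $\kappa$ such that, with probability at least $1-1/n$, it occurs at most $\kappa$ times for every such $e$. Assume this holds. Note that $\alpha/8-1/n\ge2/n$.

A *tag* of $e$ is a pair $(t,\ell)$, where $\ell$ is a real line with $|O_t(e)\cap\ell|\ge2$. Its *value* is $O_t(e)\cap\ell$. Each $e$ has at most $\kappa r^2$ tags. A line contains at most $q$ grid points, so each tag has at most $q^r$ possible values.

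Suppose $e,e'$ have at most $r$ tokens each, share a token and have a critical union. By Lemma 4.1, at some step $t$ the set $O_t(e)\cup O_t(e')$ has $r+1$ points on a line $\ell$. At most $r-1$ of them lie outside $O_t(e)$, so $(t,\ell)$ is a tag of $e$. By symmetry, it is a tag of $e'$. Its two values differ, since each has at most $r$ points.

We finish as in the covering lemma of Hansel (1964). Guess an independent uniform value for each tag. Each set agrees with all guesses for its tags with probability at least $q^{-\kappa r^3}$. In a list with a common token and pairwise critical unions, at most one member agrees. Such a list has at most $q^{\kappa r^3}<n^{\eta/2}$ members. ∎

### Proofs of Section 4.2

A *comparison* is a test, or a difference of two tests whose token sets intersect. In the second case, its token set is the union of theirs. It is *safe* if its token set is not critical. If the conclusions of Lemma 4.5 hold, then fixing the signs of all safe comparisons settles the state.

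For a polynomial of degree at most $D$, let $\|P\|$ be its $L^2$ norm under independent standard Gaussians. We use four standard facts.

- **(G1)** In $b\ge2$ variables, $\|P\|$ and the largest absolute coefficient agree up to a factor $b^{O_D(1)}$. Hence a linear substitution involving at most $b$ variables, with coefficients at most $b$, increases the norm by at most $b^{O_D(1)}$. This remains true with further variables present, by fixing them and then integrating.
- **(G2)** We have $\sum_v\|\partial_vP\|^2\le D\|P\|^2$. If $P_0$ is obtained by averaging over the variables in $U$, then $\|P-P_0\|^2\le\sum_{v\in U}\|\partial_vP\|^2$.
- **(G3)** We have $\|P\|\le3^D\,\mathbb E|P|$.
- **(G4)** For $P\ne0$, we have $\Pr[|P|\le\varepsilon\|P\|]=O(D\varepsilon^{1/D})$.

The first two follow from the Hermite expansion. The third is a consequence of hypercontractivity (O'Donnell, 2014, Chapters 9 and 11), and the fourth is due to Carbery & Wright (2001).

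**Proof of Lemma 4.7.** Write $x=p+\sigma n^{-2}z$ and regard all polynomials as polynomials in $z$. We run the planting process. After step $t$, we substitute
$$z_u=\langle\psi(u),\xi_t\rangle\qquad(u\in B_t),$$
where $\xi_t$ is a fresh vector of variables. Degrees do not increase, and there are always at most $n^2$ variables.

*The dependence.* Let $\theta=(m')^{-C_2}$, with $C_2$ chosen below in terms of $D$. Put an unsubstituted position $v$ into $\operatorname{Dep}_t(e)$ if some current comparison $P$ with token set $e$ satisfies $\|\partial_vP\|^2>\theta\|P\|^2$.

Fix a token set $S$. At each point, take the span of the gradients of the current polynomials held by $S$. Let $\lambda_v$ be the squared length of the projection of the $v$-th unit vector onto this span. Then $\sum_v\lambda_v\le n^\eta|S|$.

If $e\subseteq S$, the chain rule puts $\nabla P$ in this span, so $|\partial_vP|\le\sqrt{\lambda_v}\,|\nabla P|$. Cauchy–Schwarz, (G2) and (G3) give
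$$\|\partial_vP\|^2\le9^DD\,\mathbb E[\lambda_v]\,\|P\|^2.$$
Thus each $v\in\operatorname{Dep}_t(e)$ has $\mathbb E\lambda_v>\theta/(9^DD)$. We obtain a $G$-dependence with $G=9^DDn^\eta/\theta\le(m')^{C_2+2}$, and take $\mu'$ from Lemma 4.5.

*One substitution.* Let $P$ be a current comparison with token set $e$, and suppose $I=\operatorname{Dep}_t(e)\cap B_t$ is free. We claim that the substituted polynomial $P'$ satisfies
$$\|P'\|\ge n^{-O(1)}\|P\|.\tag{2}$$
Average $P$ over the variables in $B_t\setminus I$ to obtain $P_0$. By (G2), $\|P-P_0\|\le\sqrt{m'\theta}\,\|P\|$.

Since $|I|\le2r-1$, Cramer's rule gives a matrix $\Xi$ with entries $q^{O_r(1)}$ such that $\langle\psi(u),\Xi z_I\rangle=z_u$ for $u\in I$. Substitute $\xi_t=\Xi z_I$ into $P'$, and call the result $P''$. The combined substitution replaces the variables in $B_t\setminus I$ by linear forms in $z_I$ with coefficients at most $m'$. It leaves $P_0$ unchanged. By (G1),
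$$\|P''-P_0\|\le(m')^{O_D(1)}\sqrt{m'\theta}\,\|P\|.$$
For large enough $C_2$, we get $\|P''\|\ge\|P\|/2$. Another use of (G1) proves (2).

*All substitutions.* For each nonzero comparison, mark a monomial with a largest absolute coefficient. Call step $t$ a *hit* if $B_t$ contains a variable of the marked monomial. Choose a new mark in the same way after each hit, unless the polynomial has become zero.

Other steps preserve the marked coefficient, since every monomial they create contains a fresh variable. Between hits, the norm therefore falls by at most a total factor $n^{O(1)}$, by (G1).

A hit has conditional probability at most $Dm'/n$, and $TDm'/n\le Dn^{-\eta}$. By (1), with probability at least $1-1/n$ every comparison has $O(1)$ hits. Fix a run in which this and both conclusions of Lemma 4.5 hold. Applying (2) at the hits shows that the final norm of each safe comparison is at least $n^{-O(1)}$ times its initial norm.

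*The new cube.* Assign Gaussian values to the final variables, and let $z^*$ be the resulting value of $z$. By (G4) and a union bound, some assignment has $\|z^*\|_\infty\le n$ and
$$|P(z^*)|\ge n^{-O(1)}\|P\|$$
for every safe comparison, where $P$ now denotes the initial polynomial.

Round the final variables to multiples of $n^2/\sigma$. This moves $z^*$ by at most $n^3/\Theta$ and produces an integer point $p'$. The cube of radius $\sigma/\Theta$ around $p'$ lies in the old cube. It fits the new system, because new blocks lie in old blocks and $\psi$ sums to zero on progressions.

By (G1), $P$ differs from $P(z^*)$ on this cube by at most $n^{O(1)}\|P\|/\Theta$. For large enough $A_0$, every safe comparison therefore satisfies the stated relative bound. In particular, it has constant sign. ∎

**Proof of Theorem 4.8.** Denote the original length by $\bar n$. Choose a prime $q$ between $\log\bar n$ and $2\log\bar n$, and let $n$ be the largest power of $q$ not exceeding $\bar n$. Fix the other inputs to $\lfloor M/(r+1)\rfloor$ and treat them as padding.

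We apply Lemma 4.7 at most $H=K(2K+4)+1$ times, which allows one spare application per layer for the next proof. All degrees below are bounded by some $D=D(K)$. Starting with $\mu_0=1$, the lemma gives $\mu_1,\dots,\mu_H$. Put
$$\eta_j=3^{j-H}\mu_H,\qquad\delta=\eta_0/4,\qquad\Theta=M^{1/(4H)}.$$
For large $n$, the size satisfies $d\le n^{\eta_0/3}$, and $N\le n^{1+\eta_0}$. Choose $A$ so that $\Theta$ is large enough for every application. Start with the cube of radius $\sqrt M$ around $p^0$ and the single block $V$. All subsequent radii are at least $M^{1/4}$.

Inductively, suppose each token holds polynomials equal to its components on the current cube. We process the next layer.

*Score and value circuits.* Proceed level by level. The arguments of the sign gates on the next level are polynomials in the components of at most $r$ tokens. Taking them as tests makes those gates constant. After at most $K$ applications, all scores and values are polynomials.

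*Pooling.* We use three applications, treating all heads and tokens together.

1. Take the scores as tests. On the resulting cube, order the distinct score functions of a head at token $i$ pointwise. Two distinct maximal functions cannot have a difference of constant sign. Hence there are fewer than $n^{\eta_j/2}$ maximal functions, where $\eta_j$ is the parameter of this application. Let token $i$ hold them.
2. Take their differences as tests with token set $\{i\}$. Afterwards, one score $a^*$ dominates all scores of that head throughout the cube.
3. Take all $a^*-a_J$ as tests. Since $i$ holds $a^*$, each uses at most $r$ tokens. Afterwards, the set of maximizing tuples is constant.

The results of the heads are now polynomials, and we let token $i$ hold them.

*Activation.* At most $K$ further applications fix the sign gates of the activation circuits. Each token then keeps only its new components.

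Throughout, there are at most $d^2N^r$ tests in each application except the second pooling application, which has at most $dNn^{\eta_j}$. Both bounds are at most $n^{2r+2}$. A token holds its $d$ components, at most $d^2$ pooled components and at most $dn^{\eta_j/2}$ selected scores. The latter are added after an application with parameter $\eta_j$, so the bound $n^{3\eta_j}$ for the next application holds.

After the last layer, one more application fixes the sign of every output.

The final system contains a progression. Let $i$ be one of its positions. At the centre of the cube, $\mathrm{Match}_{r+1}(x)_i=1$. Now vary only $x_i$. Each of the $\bar n^r$ tuples gives a match for at most $r+1$ values of $x_i$. For large $A$, the cube permits more than $(r+1)\bar n^r$ integer values, so it also contains an input with $\mathrm{Match}_{r+1}(x)_i=0$. The transformer answers both inputs in the same way. ∎

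**Proof of Corollary 4.9.** The circuit outputs
$$\operatorname{sign}\sum_{j,l}\big(1-\operatorname{sign}(x_i+x_j+x_l)^2\big).$$
A transformer as in the statement is a hard transformer of order $2$ with constant depth and size. Take $M$ divisible by $3$ and feed it the numbers $x_i-M/3$. On inputs within $2\sqrt M$ of $M/3$, it would compute $\mathrm{Match}_3$, contradicting Theorem 4.8. ∎

### Proof of Section 4.3

**Proof of Theorem 4.10.** We repeat the preceding proof with the same $H$ and $\Theta$, but tokens now hold polynomial approximations. Put $\zeta=\Theta^{-1/2}=M^{-1/(8H)}$, and let $b$ be a constant to be chosen.

On the initial cube, replace the sine and cosine by Taylor polynomials of degree $b-1$. The error is $O_b(M^{-b/2})$.

At a tame gate $\varphi$, take the polynomial $P$ approximating its argument as a test. If $P(p')=0$ at the new centre, then $P$ vanishes on the cube. Otherwise $P$ keeps its sign and satisfies $|P|\ge|P(p')|/2$. Replace $\varphi$ by its Taylor polynomial of degree $b-1$ at $P(p')$. Tameness bounds the error by
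$$O_b\big((1+|P(p')|)\zeta^b\big).\tag{3}$$

For softmax, make the three pooling applications to the approximate scores. They give a dominating score $a^*=a_{J^*}$, and
$$\operatorname{softmax}(a)_J=\frac{e^{-|a^*-a_J|}}{1+|U|},\qquad U=\sum_{J\ne J^*}e^{-|a^*-a_J|}.$$
The third application lets us replace the exponentials as in (3). Let token $i$ hold the resulting approximation of $U$. A fourth application lets us replace $(1+|U|)^{-1}$.

We may assume $N,d\le M$. All true values are then bounded by $M^{O_{K,r}(1)}$. Within distance $1$ of its true arguments, each gate and each pooling operation has Lipschitz constant $M^{O_{K,r}(1)}$ in the maximum norm. Induction over the constantly many levels bounds the total error by $O_b(M^c\zeta^b)$, provided this is below $1$. Here $c$ is an integer depending only on $K$ and $r$.

Choose $b=8H(c+1)$, so that the error tends to zero. This fixes the degree bound $D$, and only then do we choose $\delta$ and $A$. The final cube contains inputs with both answers at some position, while the approximate output there has constant sign. This contradicts the required outputs of at least $1$ and at most $-1$. ∎

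### Proofs of Section 4.4

In estimates involving $M$, implicit constants may depend on $n$. Polynomials are taken in the embedding entries, with complex coefficients and degree bounded independently of $M$.

A broad set $X$ is *tight* if, for every polynomial $P$ and fixed $\varepsilon>0$, the set
$$\{x\in X:|P(x)|<M^{-\varepsilon}\max\nolimits_X|P|\}\tag{4}$$
is negligible. For a fixed degree and $\varepsilon$, the bound is uniform in $P$, since we may choose a worst polynomial for each $M$.

Broad subsets of tight sets are tight. So are finite products under the product measure. Indeed, if $(x_0,y_0)$ maximizes $|P|$, apply tightness with $\varepsilon/2$ first to $P(\cdot,y_0)$ and then uniformly to the polynomials $P(x,\cdot)$.

**Lemma A.1.** *Every broad set has a tight subset.*

*Proof.* First fix a degree bound. Pass to a broad subset on which the space of polynomials of that degree has minimal dimension $w$. Choose monomials $f_1,\dots,f_w$ forming a basis there. They remain a basis on every broad subset $X$. Hence
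$$\operatorname{vol}(X)=\max_{x_1,\dots,x_w\in X}|\det(f_a(x_b))|$$
is an integer between $1$ and $M^{O(1)}$. Let $\beta$ be the infimum of $\lim\log_M\operatorname{vol}(X)$ over these broad subsets.

The infimum is attained. Choose $X_j$ with limit less than $\beta+1/j$. For each $M$, use the largest $j\le M$ for which $X_j$ has measure at least $M^{-1/j}$ and volume at most $M^{\beta+1/j}$. This index tends to infinity, so the resulting set $X$ is broad and attains $\beta$.

Suppose a subset $X'$ of the form (4) were broad. Take $w$ points attaining its volume. Evaluation at a maximizer of $|P|$ on $X$ is a linear combination of evaluations at these points, and some coefficient has absolute value at least $M^\varepsilon/w$. Cramer's rule gives $\operatorname{vol}(X)\ge M^\varepsilon\operatorname{vol}(X')/w$, contradicting minimality.

Repeat this for the degrees $1,2,\dots$ to obtain nested broad sets. The same diagonal choice gives a broad set contained in each of them for almost all $M$. This set is tight. ∎

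Call a complex number *moderate* if its absolute value is at most $M^\varepsilon$ for every fixed $\varepsilon>0$. The moderate numbers modulo the small ones form a field $F$ of characteristic zero. It is algebraically closed, because the roots of a monic polynomial with moderate coefficients are moderate.

A polynomial with moderate maximum on $X$ induces an $F$-valued function on sequences of points of $X$, its *residue*. The residue is zero exactly when the maximum is small. If $X$ is tight, (4) shows that a product of nonzero residues is nonzero. The residues therefore form an integral domain.

**Proof of Lemma 4.11.** We use two properties of the measures. The marginal of $\nu_B$ on $I\subseteq B$ is $\nu_I$. If $I$ is free, then $\nu_I$ is at most $O(1)$ times the uniform measure on $[M]^I$. For the latter, fix all but $|I|$ suitable coordinates of $\xi$. The values on $I$ then determine the rest.

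*Making the coordinates tight.* For each old block $B$, choose a $\nu_B$-tight set $Y\subseteq\prod_{u\in B}X_u$. For $u\in B$, keep only the values $a\in X_u$ with
$$\nu_B(Y\cap\{x_u=a\})\ge\frac{\nu_B(Y)}{2nM}.$$
At least half of the measure of $Y$ survives, so the box still fits the system. On the retained values, the uniform measure is at most $2n/\nu_B(Y)$ times the marginal of $\nu_B|_Y$. Thus each new $X_u$ is tight. Outside the blocks, apply Lemma A.1 directly. Call the resulting box $X$.

For every nonempty subset $B$ of an old block, fix a $\nu_B$-tight set $Y_B\subseteq\prod_{u\in B}X_u$. We run the planting process, starting with the product space $X$. Step $t$ replaces the factors $X_u$, $u\in B_t$, by the single factor $Y_{B_t}$. Every current product space is tight.

*Expanding comparisons.* On each factor, choose a basis of the polynomials of degree at most $D$ that contains $1$, whose members are bounded by $1$, and in which every $P$ has coefficients at most $2\max|P|$. To obtain one, add $1$ to an Auerbach basis of the subspace vanishing at a fixed point.

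Each comparison expands into products of basis functions, with at most $D$ nonconstant functions per product. The coefficients are $O(\max|P|)$. If $P$ is nonzero on the current space, write $\overline P$ for the residue of $P/\max|P|$.

On each factor, the residues of the basis generate a finitely generated domain over $F$. Any nonconstant element $f$ of this domain is transcendental. There is therefore an embedding into the Puiseux series over $F$ that sends $f$ to $t^{-1}$, since the Puiseux field is algebraically closed and has infinite transcendence degree over $F$.

For a factor $X_u$, the basis has at most $w=(n^\eta+1)^D\le(m')^{2D}$ elements. Choose between $1$ and $w$ embeddings such that every nonconstant element of the span of its residues has a pole under one of them. This is possible because each new embedding can reduce the dimension of the subspace without poles. For a factor $Y_B$, choose any one embedding.

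A *view* consists of an order on the factors and one chosen embedding for each. Using a separate series variable for each factor, it turns $\overline P$ into a nonzero series. This operation preserves algebraic relations, since the tensor product of the rings of functions on the factors embeds into the functions on their product. Each monomial of the series involves at most $D$ variables. Its *leading monomial* is the one with lexicographically smallest exponent vector.

*Counting leading variables.* Fix a view and a token set $S$. Any collection of more than $n^\eta|S|$ normalized comparisons with tokens in $S$ satisfies a nonzero polynomial relation of bounded degree. Scale its largest coefficient to $1$ and take residues. This gives a nonzero relation over $F$.

Series with linearly independent leading exponent vectors are algebraically independent, because distinct products of them have distinct leading monomials. The leading exponent vectors of these comparisons thus span a space of dimension at most $n^\eta|S|$. Choosing a basis among them shows that together they involve at most $Dn^\eta|S|$ factors.

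*Detecting a vanishing residue.* Let $B$ be a set of at most $m'$ unused positions in an old block. Suppose $\overline P$ vanishes whenever $x_B\in Y_B$. Let $I\subseteq B$ be free, with $|I|\le2r-1$. We claim that in a uniformly random view, the leading monomial involves a position of $B\setminus I$ with probability at least
$$(m')^{-(2r-1)}/w.\tag{5}$$

With probability at least $(m')^{-(2r-1)}$, the order puts $I$ last within $B$. Fix such an order. Pass through the factors, replacing the current function $Q$, initially $\overline P$, by its leading coefficient in the next series variable.

For a factor outside $B$, this applies a linear functional on a finite-dimensional space of functions. Such a functional is a combination of evaluations, so $Q$ still vanishes whenever $x_B\in Y_B$. A factor on which $Q$ does not depend leaves it unchanged.

We must reach a position $u\in B\setminus I$ on which $Q$ depends. Otherwise, fixing the remaining factors outside $B$ would give a nonzero residue on $\prod_{u\in I}X_u$ that vanishes on $Y_B$. By tightness, the projection of $Y_B$ to $I$ would be negligible for the uniform measure, and hence for $\nu_I$. This contradicts the broadness of $Y_B$.

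At the first such $u$, write $Q=\sum_jf_j(x_u)g_j$ with linearly independent $g_j$. Some $f_j$ is nonconstant. The embedding at $u$ has not yet been used, and gives $f_j$ a pole with probability at least $1/w$. The leading exponent at $u$ is then negative. This proves (5).

*The dependence.* There are $n^{O_r(m')}$ triples $(P,B,I)$. By (5) and a union bound, some collection of $(m')^{O_{D,r}(1)}$ views has a successful view for every triple satisfying the assumptions above.

Let $\operatorname{Dep}_t(e)$ contain the unused positions occurring in a leading monomial, in one of these views, of a nonzero comparison with token set $e$. By the count of leading variables, this is an $(m')^{O_{D,r}(1)}$-dependence. Take $\mu'$ and a successful run from Lemma 4.5.

For a safe comparison with token set $e$, the set $I=\operatorname{Dep}_t(e)\cap B_t$ is free. If its residue vanished after step $t$, some view would put a position of $B_t\setminus I$ into $\operatorname{Dep}_t(e)$, which is impossible. Its maximum therefore falls by only a moderate factor at each step. The number of steps is independent of $M$.

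*The new box.* Let $\Omega$ be the final product space. By tightness, for each fixed $\varepsilon>0$, at least half of its measure satisfies
$$|P(x)|\ge M^{-\varepsilon}\max\nolimits_X|P|\tag{6}$$
for all safe comparisons. A diagonal choice lets us take $\varepsilon\to0$ slowly enough that this remains true and $M^\varepsilon\to\infty$.

Partition each $X_u$ into $M^{O(\varepsilon)}$ cells on which every basis function varies by at most $M^{-2\varepsilon}$. Some product of cells contains a broad set of points of $\Omega$ satisfying (6). This box fits the new system. On it, each comparison varies by $O(M^{-2\varepsilon})\max_X|P|$, so every safe comparison has constant sign. ∎

**Proof of Theorem 4.12.** Choose the exponents and $\delta$ as in the proof of Theorem 4.8, using Lemma 4.11 in place of Lemma 4.7. Fix a large length $\bar n$. Suppose transformers exist for infinitely many $M$, and take a nonprincipal ultrafilter on these moduli.

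Start with the box $[M]^V$, which fits the single block $V$. The treatment of the layers in the proof of Theorem 4.8 uses only the two conditions of Definition 4.6. It therefore gives a box that fits a system and on which every output has constant sign.

Some block $B$ contains a progression, and the box gives positive $\nu_B$-measure to its coordinates in $B$. Hence the box contains an input with a match at a position $i$ of this progression. Since $X_i$ is broad, it has more than $(r+1)\bar n^r$ elements. As before, changing $x_i$ within $X_i$ gives an input without a match at $i$. The transformer gives the same answer on both inputs, a contradiction. ∎
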